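# Optimal Wiener-Space Cubature for Nonlinear Path Functionals of Neural SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a neural stochastic differential equation (SDE) requires the expectation of a nonlinear loss functional on path-space, at many parameter values. Snow and Krishnamurthy (2025) proposed to compute it from $n$ deterministic, parameter-independent driving paths, with error $O(n^{-1})$. We determine how smooth the loss must be for this exponent to be attainable. Consider a uniformly elliptic SDE with bounded Lipschitz coefficients, and the losses whose $k$-th Fréchet derivatives grow like $(k!)^s$. The smallest worst-case error of a deterministic method using $n$ paths is $n^{-1+o(1)}$ if $1\le s<3/2$. If $s>3/2$, it decays more slowly than every power of $n$. For each smooth network architecture and $s<3/2$, one signed cubature rule, independent of the parameters and of the loss, attains the optimal exponent for both the objective and its gradient. The noise may be state-dependent and noncommutative. The construction combines non-uniform time grids with $O(\log n)$ points each. Its analysis rests on a positivity property of a generating function over dyadic trees.

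**Keywords:** neural stochastic differential equations, Wiener-space cubature, path integration, sparse grids, information-based complexity

## 1 Introduction

Neural SDEs are diffusion models whose coefficients are neural networks (Li et al., 2020; Kidger et al., 2021). They are fitted to time series by minimizing the expectation of a loss that depends on the whole sample path. This expectation is usually estimated from $n$ random paths, with error of order $n^{-1/2}$.

Cubature on Wiener space (Lyons and Victoir, 2004) replaces Brownian motion by finitely many weighted paths, and hence the SDE by ordinary differential equations (ODEs). Snow and Krishnamurthy (2025) proposed to choose these paths once, before training, and to obtain error $O(n^{-1})$ for all parameters and for nonlinear path functionals.

They state this bound for every $L^1$-Lipschitz functional. In that generality it cannot hold. For Brownian motion, the $L^1$ distance to the nearest of $n$ given paths is 1-Lipschitz and vanishes on those paths, yet its mean is at least $c(\log n)^{-1/2}$ (Dereich et al., 2006). The question behind the proposal remains: for which nonlinear losses can deterministic cubature reach the rate $n^{-1}$?

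We answer it on the Gevrey scale of smoothness, whose index $s=1$ corresponds to analytic losses.

1. *Below the threshold.* For $1\le s<3/2$ the rate $n^{-1+o(1)}$ is attained, and no deterministic method has a larger exponent.
2. *Above the threshold.* For $s>3/2$ no deterministic method has any polynomial rate.

*Contribution – Optimal Rates for Diffusion Laws.* Polynomial deterministic rates are known for functions of a diffusion at a single time (Litterer and Lyons, 2012; Müller-Gronbach and Yaroslavtseva, 2016). For Gaussian measures, Wasilkowski and Woźniakowski (1996) showed that deterministic path integration is intractable under finite smoothness and tractable for a class of entire functionals. There is also an extensive theory of holomorphic functions of independent parameters (Bachmayr et al., 2017; Zech and Schwab, 2020; Bartel and Dũng, 2024). Koepernik et al. (2026) construct high-degree cubature formulae and prove their consistency.

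The closest result is that of Ouyang et al. (2026). They obtain sampling error $n^{-1+\varepsilon}$ for randomized lattice rules in the same range $s<3/2$, for additive noise and terminal payoffs. We treat deterministic rules, state-dependent noise and functionals of the entire path. For such functionals we prove that both the exponent and the threshold are sharp. We know of no earlier deterministic bound better than $n^{-1/2}$ in this setting.

The main obstacle is that the solution map of a noncommutative SDE is not even continuous in the uniform norm. Smoothness of the loss therefore does not transfer to the driving noise. We work directly with the law of the solution, and the Markov property takes the place of independence.

*Scope.* Our weights are signed. Like Snow and Krishnamurthy, we count ODE solves and loss evaluations. We do not bound the cost of pre-processing or, for state-dependent noise, the number of linear pieces in a driving path. Constants may depend on the dimensions and on the architecture.

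### 1.1 Neural SDE

Let $B$ be a $d_b$-dimensional Brownian motion on $[0,1]$, and let $v$ be an independent standard Gaussian vector. The model is the Itô equation in $\mathbb R^{d_x}$
$$X_0^\theta=\zeta^\theta(v),\qquad dX^\theta_t=\mu^\theta(t,X_t^\theta)\,dt+\sigma^\theta(t,X_t^\theta)\,dB_t. \tag{1}$$
The parameter $\theta$ ranges over a closed cube $\Theta\subset\mathbb R^{d_\theta}$. We omit it when it is fixed.

A *polygon* is a continuous piecewise linear path. For smooth coefficients and a polygon $\omega$ in $\mathbb R^{d_b}$, let $\phi^\theta(v,\omega)$ solve
$$\phi_0=\zeta^\theta(v),\qquad d\phi_t=\Big(\mu^\theta-\tfrac12\sum_i(\partial_x\sigma_i^\theta)\sigma_i^\theta\Big)(t,\phi_t)\,dt+\sigma^\theta(t,\phi_t)\,d\omega_t, \tag{2}$$
where the $\sigma_i^\theta$ are the columns of $\sigma^\theta$.

### 1.2 Learning Framework

#### 1.2.1 Loss Functional

Let $\mathcal X=C([0,1];\mathbb R^{d_x})$, with the uniform norm $\|\cdot\|$. Training minimizes $\mathbb E\mathcal L(X^\theta)$ for a data-dependent loss $\mathcal L:\mathcal X\to\mathbb R$. For $s\ge1$ and $A>0$, let $\mathcal G(s,A)$ be the class of infinitely Fréchet differentiable losses satisfying
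$$\|D^k\mathcal L(x)\|\le A^k(k!)^s e^{\|x\|}\qquad(k\ge0,\ x\in\mathcal X). \tag{3}$$
This condition singles out no coordinates or observation times.

After multiplication by a constant, each of the following lies in some $\mathcal G(1,A)$:

- continuous polynomials, such as the test loss $\int_0^1(x_t-\sin2\pi t)^2dt$ of Snow and Krishnamurthy;
- Gaussian kernel scores $\exp(-\|x-y\|_{L^2}^2)$;
- tanh networks applied to observations $x_{t_i}$ and to time integrals of tanh networks of $x_t$.

Let $e_n(s,A)$ be the infimum of the worst-case error over $\mathcal G(s,A)$ among deterministic methods that approximate $\mathbb E\mathcal L(X)$ from $n$ values of $\mathcal L$. The methods may depend on the SDE, choose paths adaptively, and combine the values nonlinearly.

#### 1.2.2 Main Results: The Optimal Cubature Exponent

Informally, we prove the following.

**Meta-Theorem 1 (Smoothness Threshold).** *For every uniformly elliptic SDE with bounded Lipschitz coefficients, and every $A>0$,*
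$$\lim_{n\to\infty}\frac{\log(1/e_n(s,A))}{\log n}=\begin{cases}1,&1\le s<3/2,\\ 0,&s>3/2.\end{cases} \tag{4}$$

**Meta-Corollary 1 (One Rule for All of Training).** *For a smooth architecture there are weights $\lambda_j$, inputs $(v_j,\omega_j)$ and time grids $S_j$ such that, for $s<3/2$,*
$$\mathbb E\mathcal L(X^\theta)=\sum_{j=1}^n\lambda_j\,\mathcal L\big(\Pi_{S_j}\phi^\theta(v_j,\omega_j)\big)+O(n^{-1+\varepsilon})$$
*uniformly over $\theta\in\Theta$ and $\mathcal L\in\mathcal G(s,A)$. Here $\Pi_{S_j}$ is linear interpolation at $O(\log n)$ times. The same bound holds for the gradient in $\theta$.*

*Organization.* Section 2 reduces the expectation to a combination of expectations on small time grids. Section 3 turns these into cubature rules by recombination. Section 4 gives the lower bounds. The proofs are collected in the appendix.

## 2 Neural SDE Cubature on Sparse Time Grids

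### 2.1 Preliminaries: Assumptions

Fix $M\ge1$.

**A1.** The coefficients $\mu^\theta,\sigma^\theta$ are bounded by $M$ and $M$-Lipschitz in $(t,x)$, and $|\zeta^\theta(v)|\le M(1+|v|)$.

**A2.** The matrix $a^\theta=\sigma^\theta(\sigma^\theta)^\top$ satisfies $a^\theta\succeq M^{-1}\mathrm{Id}$.

**A3.** On a neighbourhood of $\Theta$, A1 holds and the coefficients are smooth in $(\theta,t,x)$. Each derivative has at most polynomial growth in $x$, uniformly in $(\theta,t)$. Likewise, $\zeta^\theta(v)$ is smooth in $\theta$, with derivatives of at most polynomial growth in $v$.

*Discussion of Assumptions.* A1 admits ReLU networks with bounded output. A2 is the first sufficient condition that Snow and Krishnamurthy give for their Hörmander hypothesis. A3 holds for tanh networks. It is used only to make the rule independent of $\theta$.

### 2.2 Time-Grid Construction and Error

Fix a large integer $W$. The construction has about $2^W$ terms and error about $2^{-W}$.

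1. Let $N$ be the power of two in $[W/\log W,\,2W/\log W)$, and put $h=1/N$. A dyadic interval $I\subset[0,1]$ of length $h2^{-i}$, $i\ge0$, has *depth* $i(I)=i$. Its halves $I',I''$ are its *children*.

2. A *tree* is a finite, possibly empty set $S$ of these intervals that contains the parent of each member of positive depth. Its set of *leaves* $\partial S$ consists of the members with no child in $S$. Its *weight* is
$$w(S)=\sum_{I\in\partial S}(i(I)+1).$$
The leaves determine $S$, and $|S|\le w(S)$.

3. The *grid* of $S$ consists of the multiples of $h$ and the midpoints of the members of $S$. Let $\Pi_S$ be linear interpolation on this grid. For $I=[t_0,t_1]$, let $e_I$ be the tent function of height one on $I$, and put $\xi_I(x)=x_{(t_0+t_1)/2}-\frac12(x_{t_0}+x_{t_1})$. Then
$$\Pi_Sx=\Pi_\emptyset x+\sum_{I\in S}\xi_I(x)e_I.$$

4. Define
$$\Delta_S\mathcal L(x)=\sum_{U\subseteq\partial S}(-1)^{|U|}\mathcal L(\Pi_{S\setminus U}x),\qquad \mathcal C_W\mathcal L=\sum_{w(S)\le W}\Delta_S\mathcal L. \tag{5}$$

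Formula (5) has $n_W=\sum_{w(S)\le W}2^{|\partial S|}$ terms, each on a grid of at most $2W$ points. It is a version of the sparse-grid combination technique (Griebel et al., 1992; Griebel and Holtz, 2010), indexed by trees and charging only their leaves. It does not depend on the model, on $s$ or on $A$.

**Theorem 1 (Sparse Time-Grid Approximation Error).** *Assume A1 and A2. Let $1\le s<3/2$, $A>0$ and $\varepsilon>0$. Then*
$$n_W\le C\,2^{(1+\varepsilon)W},\qquad \sup_{\mathcal L\in\mathcal G(s,A)}\big|\mathbb E\mathcal L(X)-\mathbb E\,\mathcal C_W\mathcal L(X)\big|\le C\,2^{-(1-\varepsilon)W},$$
*where $C$ depends only on $M,s,A,\varepsilon$ and the dimensions.*

*Proof.* See Section 6.2.

*Remark.* Refining $I$ moves the path by about $|I|^{1/2}$, but the conditional mean of this move is only of order $|I|$. Each leaf should therefore contribute a factor $|I|$. This alone is not enough, because summing absolute values over the $1/|I|$ possible positions would cancel the gain. The proof estimates all trees of a given weight together.

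## 3 Recombination for Parameter-Independent Cubature

It remains to compute each expectation in (5) with $2^{o(W)}$ paths. Following Litterer and Lyons (2012), we localize and then match moments.

### 3.1 Pre-Processing Recombination Algorithm

Put
$$r=\frac{(\log W)^2}{\sqrt W},\qquad k_0=\Big\lceil\frac W{(\log W)^{3/2}}\Big\rceil,\qquad K=\Big\lceil\frac W{\sqrt{\log W}}\Big\rceil. \tag{6}$$
For $x\in\mathcal X$, let $\tau_0=0$ and $\tau_{j+1}=\inf\{t>\tau_j:|x_t-x_{\tau_j}|=r\}$, with $\inf\emptyset=\infty$. Define the exceptional set
$$\mathcal B=\{x:\|x\|>W^{2/3}\text{ or }\tau_{k_0}\le1\}.$$

**Definition (Localized Test Space).** Let $|S|\le W$ and $x\notin\mathcal B$. At each grid point $t$ of $S$, take the last $\tau_j\le t$ and round $x_{\tau_j}$ coordinatewise to the lattice $(r/\sqrt{d_x})\mathbb Z^{d_x}$. Let $c_S(x)$ be the polygon through these values, so that $\|\Pi_Sx-c_S(x)\|\le2r$. The space $\mathcal V_S$ is spanned by $e^{\|x\|}\mathbf 1_{\mathcal B}(x)$ and the functions
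$$\mathbf 1\{x\notin\mathcal B,\ c_S(x)=c\}\;p(\Pi_Sx),$$
where $c$ is any value of $c_S$ and $p$ is any polynomial of degree less than $K$ in the grid values.

We use the Richter–Tchakaloff theorem (Bayer and Teichmann, 2006). It states that the mean of an integrable $\mathbb R^m$-valued random variable is a convex combination of at most $m+1$ of its values. The sample points may be taken in any prescribed event of probability one.

**Algorithm 1 (Pre-Processing).** The inputs are $W$, a finite set $\Theta_0\subset\Theta$, and an integrable function $\Xi(v,B)$. For every $S$ with $w(S)\le W$ and every $U\subseteq\partial S$:

1. Choose a convex combination of points $(v_j,B_j)$ that reproduces $\mathbb E\,\Xi$ and $\mathbb E\,\psi(X^\theta)$ for all $\psi\in\mathcal V_{S\setminus U}$ and $\theta\in\Theta_0$. At most $2+|\Theta_0|\dim\mathcal V_{S\setminus U}$ points are needed.
2. Multiply its weights by $(-1)^{|U|}$, and attach the tree $S_j=S\setminus U$ to its points.

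Return all the resulting tuples $(\lambda_j,v_j,B_j,S_j)$. The weights satisfy $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=n_W$.

### 3.2 Complexity Guarantees: Recombined Cubature

**Theorem 2 (Recombined Cubature Error).** *Assume A1 and A2, and fix $\varepsilon>0$. For every $n\ge2$ there are rules as follows. The bounds hold for all $1\le s<3/2$, $A>0$ and $\mathcal L\in\mathcal G(s,A)$, with $C$ independent of $n$ and $\mathcal L$.*

*(a) For a fixed model, there are real weights $\lambda_j$ and polygons $x_j$ with $O(\log n)$ vertices such that*
$$\Big|\mathbb E\mathcal L(X)-\sum_{j=1}^n\lambda_j\mathcal L(x_j)\Big|\le Cn^{-1+\varepsilon}.$$

*(b) If A3 also holds, there are real weights $\lambda_j$, vectors $v_j$, polygons $\omega_j$ and trees $S_j$, all independent of $\theta$ and $\mathcal L$, with the following property. The grids have $O(\log n)$ points, and*
$$\Phi^\theta_{\mathcal L}=\sum_{j=1}^n\lambda_j\mathcal L\big(\Pi_{S_j}\phi^\theta(v_j,\omega_j)\big)$$
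*satisfies*
$$\sup_{\theta\in\Theta}\Big(\big|\mathbb E\mathcal L(X^\theta)-\Phi_{\mathcal L}^\theta\big|+\big|\nabla_\theta\mathbb E\mathcal L(X^\theta)-\nabla_\theta\Phi_{\mathcal L}^\theta\big|\Big)\le Cn^{-1+\varepsilon}. \tag{7}$$

*Proof.* See Section 6.3.

By (7), a minimizer of the cubature objective is $2Cn^{-1+\varepsilon}$-optimal for the true objective. At a stationary point of the cubature objective, the true gradient has norm at most $Cn^{-1+\varepsilon}$.

For additive noise, the interpolation of the solution, the dependence on the architecture and the ellipticity can all be dropped.

**Corollary 3 (Additive Noise).** *Fix $d_b$, $M$ and $\varepsilon>0$. For $n\ge2$ there are weights $\lambda_j$ and polygons $\omega_j$ with $O(\log n)$ vertices with the following property. Let $dX=\mu(t,X)\,dt+\Sigma\,dB$ and $X_0=x_0$, where $|x_0|,\|\Sigma\|\le M$. Suppose that $\mu$ extends to a continuous function on $[0,1]\times\{|\operatorname{Im}x|<1/M\}$ that is holomorphic in $x$ and bounded by $M$. Then, for $1\le s<3/2$ and $\mathcal L\in\mathcal G(s,A)$,*
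$$\Big|\mathbb E\mathcal L(X)-\sum_{j=1}^n\lambda_j\mathcal L(\phi(\omega_j))\Big|\le C(d_b,M,s,A,\varepsilon)\,n^{-1+\varepsilon}.$$

*Proof.* See Section 6.4.

## 4 Optimality of the Rate and the Threshold

**Theorem 4 (Lower Bounds).** *Assume A1 and A2. For every $s\ge1$, $A>0$ and $n\ge2$,*
$$e_n(s,A)\ge\frac cn,\qquad e_n(s,A)\ge\frac12\exp\Big(-\big(s-\tfrac12\big)\Big(\frac{C_0\log n}{A}\Big)^{2/(2s-1)}\Big). \tag{8}$$
*Here $c>0$ is independent of $n$, and $C_0$ depends only on $M$.*

*Proof.* See Section 6.5.

Since $2/(2s-1)<1$ exactly when $s>3/2$, Theorems 2(a) and 4 prove (4).

*Bound Discussion.* The lower bounds hold for each individual elliptic SDE, including Brownian motion. Monte Carlo has root mean square error $O(n^{-1/2})$ on every class $\mathcal G(s,A)$. Deterministic cubature thus doubles the Monte Carlo exponent below the threshold and loses every polynomial rate above it. At $s=3/2$, (8) bounds the exponent by $C_0/A$, so the rate $n^{-1+\varepsilon}$ already fails there for large $A$.

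## 5 Conclusions

The exponent proposed by Snow and Krishnamurthy is attainable for nonlinear path functionals with a parameter-independent rule. The required smoothness is Gevrey regularity of index below $3/2$, and on these classes the exponent is optimal. We leave open whether positive weights attain the same exponent, whether A2 can be weakened to Hörmander's condition, and what the exact exponent is at $s=3/2$. Efficient pre-processing and behaviour at practical sample sizes also require further work.

## 6 Appendix: Proofs

Constants $c,C>0$ may change from line to line. They never depend on $W$, $n$ or $\mathcal L$, and $W$ is assumed large. A quantity is *negligible* if it is $O(2^{-bW})$ for every $b>0$. By A1, $\mathbb P(\|X\|>u)\le Ce^{-cu^2}$, and the $\frac13$-Hölder seminorm of $X$ has all moments.

### 6.1 Two Preliminary Estimates

The first lemma is the only place where $s<3/2$ is used.

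**Lemma 5 (Taylor Approximation).** *Let $\mathcal L\in\mathcal G(s,A)$ with $s<3/2$, let $x\in\mathcal X$, and take $r,K$ from (6). Let $p$ be the Taylor polynomial of $y\mapsto\mathcal L(x+y)$ of degree $K-1$. There is a negligible $\epsilon_W$, independent of $x$ and $\mathcal L$, such that for $\|y\|\le2r$,*
$$|\mathcal L(x+y)-p(y)|\le\epsilon_We^{\|x\|}\quad(y\text{ real}),\qquad |p(y)|\le2e^{\|x\|}\quad(y\text{ complex}).$$

*Proof.* We have $4ArK^{s-1}\le4AW^{s-3/2}(\log W)^2\le W^{-c}$. By (3), the remainder is at most
$$e^{\|x\|+2r}(2ArK^{s-1})^K\le e^{\|x\|}e^{-cW\sqrt{\log W}}.$$
For complex $y$, split $y$ into real and imaginary parts. The term of degree $k<K$ is then at most $e^{\|x\|}(4ArK^{s-1})^k$. Sum over $k$. ∎

For $I=[t_0,t_1]$, write $\xi_I=\xi_I(X)$ and $Y_I=(X_{t_0},X_{t_1})$. Let $\mathbb P_I$ denote probability conditional on the path up to time $t_0$, and let $\|\cdot\|_q$ be the corresponding $L^q$ norm. By the Markov property, the conditional law of $X|_I$ given the path outside the interior of $I$ depends only on $Y_I$.

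**Lemma 6 (Midpoints of Diffusion Bridges).** *For $2\le q\le1/|I|$,*
$$\|\xi_I\|_q\le C\sqrt{q|I|},\qquad \big\|\mathbb E[\xi_I\mid Y_I]\big\|_q\le Cq|I|.$$

*Proof.* Start the SDE from $X_{t_0}=x$. Let $\psi$ equal $\frac12$ on the first half of $I$ and $-\frac12$ on the second. Then $\xi_I=\int_I\psi\,dX$. The first bound follows from the Burkholder–Davis–Gundy (BDG) inequality, whose constant for continuous martingales is $O(\sqrt q)$.

Suppose for now that the coefficients are smooth in $x$ with bounded derivatives. Let $J_t=\partial X_t/\partial x$, and write $a_t=a(t,X_t)$, and likewise $\sigma_t,\mu_t$. The Bismut–Elworthy–Li formula (Elworthy and Li, 1994) states that, for $g\in C_b^\infty$ and $[u,u']\subset I$,
$$\mathbb E\Big[g(X_{t_1})\int_u^{u'}J_t^\top a_t^{-1}\sigma_t\,dB_t\Big]=(u'-u)\,\nabla_x\mathbb Eg(X_{t_1}).$$
Apply it to the two halves of $I$ and subtract. This gives $\mathbb E[g(X_{t_1})Z]=0$, where
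$$Z=\int_I\psi(t)\,a_{t_0}J_t^\top a_t^{-1}\sigma_t\,dB_t.$$

Since $q|I|\le1$, BDG and Gronwall's inequality give $\|J_t-\mathrm{Id}\|_q+\|a_t-a_{t_0}\|_q\le C\sqrt{q|I|}$. Moreover,
$$Z-\xi_I=\int_I\psi\,\big(a_{t_0}(J_t^\top-\mathrm{Id})+a_{t_0}-a_t\big)a_t^{-1}\sigma_t\,dB_t-\int_I\psi\mu_t\,dt.$$
A second application of BDG yields $\|Z-\xi_I\|_q\le Cq|I|$. Hence
$$|\mathbb E[g(X_{t_1})\xi_I]|\le Cq|I|\,\|g(X_{t_1})\|_{q/(q-1)}. \tag{9}$$

The constant depends only on $M$ and the dimensions. Mollification in $x$ preserves A1, and at small scales it preserves A2 with $2M$ in place of $M$. The mollified solutions converge in $L^2$. Thus (9) holds under A1 and A2 alone, and duality gives the second bound. ∎

### 6.2 Theorem 1

Fix $\eta\in(0,1/8]$. With $t=2^{-1-\eta}$, and because a tree is determined by its leaves,
$$n_W\le t^{-W}\prod_I\big(1+2t^{i(I)+1}\big)\le2^{(1+\eta)W}\exp\Big(N\sum_{j\ge1}2^{-\eta j}\Big).$$
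Since $N=o(W)$, this proves the first assertion. We prove the second in four parts. Put $\rho=2^{1-4\eta}$ and $L=3W$.

#### Part 1: A generating function

All measures in this proof live on the finite-dimensional space of $\mathbb C^{d_x}$-valued polygons with vertices at multiples of $h2^{-L}$. Products of measures are convolutions, and $1$ is the point mass at the zero path. We write $\langle\nu,f\rangle=\int f\,d\nu$.

Let $u_I$ be the point mass at $\xi_Ie_I$. Define random measures $m_I(z)$, polynomial in $z\in\mathbb C$, by $m_I=1$ at depth $L$ and, at depth $i<L$,
$$\begin{aligned}m_I&=1+z^{i+1}(u_I-1)+u_I(m_{I'}m_{I''}-1)\\&=u_Im_{I'}m_{I''}+(z^{i+1}-1)(u_I-1).\end{aligned} \tag{10}$$
Put $m=\delta_{\Pi_\emptyset X}\prod_{i(I)=0}m_I$.

The three summands in the first line of (10) correspond to $I\notin S$, $I\in\partial S$ and $I\in S\setminus\partial S$. Expanding gives
$$\langle m(z),\mathcal L\rangle=\sum_Sz^{w(S)}\Delta_S\mathcal L(X),$$
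where $S$ runs over the trees with all depths less than $L$. These include every tree of weight at most $W$.

The second line of (10) shows that $m(1)$ is the point mass at the interpolant $\bar X$ of $X$ with step $h2^{-L}$. By (3) and Hölder regularity, $|\mathbb E\mathcal L(X)-\mathbb E\mathcal L(\bar X)|\le C2^{-L/3}=C2^{-W}$.

For a polynomial $g(z)=\sum_jg_jz^j$, write
$$\operatorname{Tail}g=\sum_{j>W}g_j=g(1)-\sum_{j\le W}g_j.$$
Since $\eta$ is arbitrary and $N=o(W)$, it suffices to prove
$$|\mathbb E\operatorname{Tail}\langle m,\mathcal L\rangle|\le Ce^{CN}\rho^{-W}. \tag{11}$$

#### Part 2: Good intervals

Set
$$\alpha_i=\sqrt h\,2^{-(1/2-\eta)i},\qquad \beta_i=\sqrt h\,2^{-(1-2\eta)i}.$$
We define events $G_I$, depending only on $X|_I$, from the finest depth upwards. At depth $L$, $G_I$ is the sure event. At depth $i<L$, put
$$H_I=G_{I'}\cap G_{I''}\cap\{|\xi_I|\le\alpha_i\},\qquad G_I=H_I\cap\{Y_I\in\Gamma_I\},$$
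where $\Gamma_I$ is the set of endpoint pairs $y$ satisfying
$$\mathbb P(H_I\mid Y_I=y)\ge\tfrac12,\qquad \big|\mathbb E[\xi_I\mid Y_I=y,H_I]\big|\le\beta_i.$$
For $y\in\Gamma_I$, conditioning on $H_I$ and on $G_I$ are the same.

Call $I$ *good* if $G_I$ occurs, and *bad* otherwise. Children of good intervals are good, so the bad intervals form a tree $T$. Let $\ell(T)=\sum_{I\in T}(i(I)+1)$.

**Lemma 7.** *For every $\Lambda\ge1$, $\mathbb E\Lambda^{\ell(T)}\le e^{C_\Lambda N}$.*

*Proof.* Let $p_i$ be the essential supremum of $\mathbb P_I(G_I^c)$, maximized over intervals of depth $i$. Thus $p_L=0$.

Take $q=2^{\eta i}$. We have $\alpha_i/\sqrt{|I|}=q$ and $\beta_i/|I|\ge q^2$. For $i$ larger than a constant, Lemma 6 and Markov's inequality therefore bound each of
$$\mathbb P_I(|\xi_I|>\alpha_i),\qquad \alpha_i^{-1}\mathbb E_I\big[|\xi_I|;\,|\xi_I|>\alpha_i\big],\qquad \mathbb P_I\big(|\mathbb E[\xi_I\mid Y_I]|>\beta_i/4\big)$$
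by $e^{-q}$. In particular $\pi:=\mathbb P_I(H_I^c)\le2p_{i+1}+e^{-q}$.

If $Y_I\notin\Gamma_I$, then at least one of the following holds:
$$\mathbb P(H_I^c\mid Y_I)>\tfrac12,\qquad |\mathbb E[\xi_I\mid Y_I]|>\beta_i/4,\qquad \mathbb E\big[|\xi_I|\mathbf 1_{H_I^c}\mid Y_I\big]>\beta_i/4.$$
Their $\mathbb P_I$-probabilities are at most $2\pi$, $e^{-q}$ and $4(\alpha_i/\beta_i)(\pi+e^{-q})$, respectively. Since $\alpha_i/\beta_i\le2^i$, we obtain $p_i\le C2^i(p_{i+1}+e^{-q})$. Iterating,
$$p_i\le\sum_{j\ge i}(C2^j)^{j+1}\exp(-2^{\eta j})\le C\exp(-2^{\eta i-1}).$$
After enlarging $C$, the last bound holds at every depth.

Let $T_i$ be the number of bad intervals of depth $i$. Conditioning successively in time gives $\mathbb E\,b^{T_i}\le\exp(N2^ip_ib)$ for $b\ge1$. Apply Hölder's inequality across depths with the exponents $(i+1)(i+2)$, whose reciprocals sum to at most one. Then
$$\log\mathbb E\Lambda^{\ell(T)}\le N\sum_{i<L}2^ip_i\Lambda^{(i+2)^3}\le C_\Lambda N.\qquad∎$$

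#### Part 3: Positivity

Define $\nu_I(z)=\mathbb E[m_I(z)\mid Y_I,G_I]$. Given $Y_I$, the midpoint value and $G_I$, the two halves of the path are independent. Their laws are $\mathbb P(\,\cdot\mid Y_{I'},G_{I'})$ and $\mathbb P(\,\cdot\mid Y_{I''},G_{I''})$. Hence (10) gives
$$\nu_I=\mathbb E[u_I\nu_{I'}\nu_{I''}\mid Y_I,G_I]+(z^{i+1}-1)\,\mathbb E[u_I-1\mid Y_I,G_I]. \tag{12}$$

Let $E_I$ be the space of complex polygons that vanish outside the interior of $I$. Consider a compactly supported complex measure $\nu$ on $E_I$ of total mass one. We say that $\nu$ has *radius at most* $\varrho$ if $\operatorname{Re}\langle\nu,p\rangle\ge0$ for every holomorphic polynomial $p$ with $\operatorname{Re}p\ge0$ on the closed ball of radius $\varrho$ in $E_I$. This has two consequences.

- The number $\langle\nu,p\rangle$ lies in the convex hull of the values of $p$ on that ball. To see this, apply the definition to $b_1p+b_0$ with $b_0,b_1\in\mathbb C$.
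- A product of such measures over intervals with disjoint interiors has radius at most the *maximum* of their radii. To see this, integrate one factor at a time. The uniform norm of a sum of paths with disjoint supports is the largest of their norms.

The next lemma is the key step. Its use of Carathéodory's inequality follows the classical proof of Bohr's theorem on power series.

**Lemma 8.** *There is $\kappa=\kappa(\eta)$ such that, for $|z|\le\rho$ and $I$ of depth $i$, the measure $\nu_I(z)$ has radius at most $r_i=\kappa\sqrt h\,2^{-\eta i}$.*

*Proof.* Let $\gamma=(1+2^{-\eta})/2<1$. Choose $\kappa\ge2$ with
$$\frac1\kappa\le\gamma-2^{-\eta},\qquad \frac{18}\kappa\le\frac{1-\gamma}{1+\gamma}.$$
Then
$$r_{i+1}+\alpha_i\le\gamma r_i,\qquad (\alpha_i/r_i)^2=\kappa^{-2}\rho^{-i},\qquad \beta_i/r_i\le\kappa^{-1}\rho^{-i}. \tag{13}$$

We use downward induction on $i$. At depth $L$ we have $\nu_I=1$, and (12) preserves total mass one.

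Let $\operatorname{Re}p\ge0$ on the ball of radius $r_i$. Write $p=\sum_kp_k$ in homogeneous parts, and put $b=\operatorname{Re}p(0)$. On each complex line through the origin, the inequalities of Harnack and Carathéodory give
$$\operatorname{Re}p(y)\ge\frac{1-\gamma}{1+\gamma}\,b\quad(\|y\|\le\gamma r_i),\qquad |p_k(y)|\le2b\,(\|y\|/r_i)^k\quad(k\ge1).$$

By induction, $u_I\nu_{I'}\nu_{I''}$ has radius at most $\alpha_i+r_{i+1}\le\gamma r_i$. The integral of $p$ against the first term of (12) therefore has real part at least $b(1-\gamma)/(1+\gamma)$.

For the second term, use the conditional mean bound $\beta_i$ on the linear part $p_1$, and use $|\xi_I|\le\alpha_i$ on the higher parts. This gives
$$\big|\mathbb E[p(\xi_Ie_I)-p(0)\mid Y_I,G_I]\big|\le2b\,\frac{\beta_i}{r_i}+4b\Big(\frac{\alpha_i}{r_i}\Big)^2\le\frac{6b}{\kappa}\,\rho^{-i}.$$
Since $|z^{i+1}-1|\le3\rho^i$, the second term contributes at most $18b/\kappa$ in modulus. By the choice of $\kappa$, $\operatorname{Re}\langle\nu_I,p\rangle\ge0$. ∎

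#### Part 4: Conclusion

For a tree $T_0$, let $\mathcal P(T_0)$ be the set of intervals between consecutive points of its grid. The event $T=T_0$ says that all members of $\mathcal P(T_0)$ are good and all leaves of $T_0$ are bad. Under the first condition, the second depends only on the grid values.

Consequently, given $T$ and $\Pi_TX$, the paths $X|_I$ for $I\in\mathcal P(T)$ are independent, with laws $\mathbb P(\,\cdot\mid Y_I,G_I)$. Expand the second line of (10) into three summands at every member of $T$. We obtain
$$\mathbb E[m(z)\mid T,\Pi_TX]=\sum_j\delta_{x_j}\,\chi_j(z),\qquad \chi_j(z)=c_j(z)\prod_{I\in\mathcal P_j}\nu_I(z). \tag{14}$$
The sum has at most $3^{|T|}$ terms. Each $x_j$ is the interpolant of $X$ on the grid of a subtree of $T$, so $\|x_j\|\le\|X\|$. Each $\mathcal P_j$ is a subset of $\mathcal P(T)$. Up to sign, $c_j$ is a product of factors $z^{i(I)+1}-1$ over distinct $I\in T$.

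The coefficients of $\chi_j$ are supported on real paths of norm at most $\sum_i\alpha_i$. By (13) this is at most $r_0$, and $r_0\le2r$ for large $W$. Write $\mathcal L(x_j+y)=p(y)+f(y)$, with $p$ as in Lemma 5.

*The polynomial part.* For $|z|\le\rho$ we have $|c_j(z)|\le3^{\ell(T)}$. Lemmas 5 and 8 give $|\langle\chi_j(z),p\rangle|\le2\cdot3^{\ell(T)}e^{\|X\|}$. Cauchy's coefficient estimate then gives
$$|\operatorname{Tail}\langle\chi_j,p\rangle|\le C\,3^{\ell(T)}e^{\|X\|}\rho^{-W}.$$

*The remainder.* The measure $\chi_j(1)$ is zero or a probability measure. The terms of $\prod_{I\in\mathcal P_j}m_I$ are indexed by distinct leaf sets $\partial S$. Such a term has degree $w(S)$ and total variation at most $2^{|\partial S|}$. The coefficients of $\chi_j$ of degree at most $W$ therefore have total variations summing to at most $2^{|T|}n_W$. By Lemma 5,
$$|\operatorname{Tail}\langle\chi_j,f\rangle|\le(1+2^{|T|}n_W)\,\epsilon_We^{\|X\|}.$$

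Since $n_W\epsilon_W$ is negligible and $|T|\le\ell(T)$, summing over (14) yields
$$|\mathbb E\operatorname{Tail}\langle m,\mathcal L\rangle|\le C\rho^{-W}\,\mathbb E\big[9^{\ell(T)}e^{\|X\|}\big].$$
The Cauchy–Schwarz inequality and Lemma 7 give (11). ∎

### 6.3 Theorem 2

**Lemma 9.** *Uniformly over trees with $|S|\le W$, we have $\dim\mathcal V_S=2^{o(W)}$. A convex combination of paths that reproduces $\mathbb E\psi(X)$ for all $\psi\in\mathcal V_S$ reproduces $\mathbb E\mathcal L(\Pi_SX)$ up to a negligible error, uniformly over $\mathcal G(s,A)$ for $s<3/2$.*

*Proof.* The vertex values of $c_S(x)$ are constant on at most $k_0$ runs of consecutive grid points. Each run has at most $W^C$ possible pairs of starting point and value. Thus $c_S$ takes at most $W^{Ck_0}=2^{o(W)}$ values. The number of monomials is at most
$$\binom{2d_xW+K}{K}\le\exp(CK\log\log W)=2^{o(W)}.$$
This proves the first claim.

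Next we show that $\mathbb P(X\in\mathcal B)$ is negligible. For small $c>0$, A1 and Itô's formula show that
$$e^{-W(t-\tau_j)}\sum_{l=1}^{d_x}\cosh\big(c\sqrt W(X_t^l-X_{\tau_j}^l)\big),\qquad t\ge\tau_j,$$
is a supermartingale. By optional stopping, the conditional mean of $e^{-W(\tau_{j+1}-\tau_j)}\mathbf 1\{\tau_{j+1}\le1\}$ given the past at $\tau_j$ is at most $Ce^{-c(\log W)^2}$. Hence
$$\mathbb P(\tau_{k_0}\le1)\le e^W\big(Ce^{-c(\log W)^2}\big)^{k_0},$$
which is negligible. So is $\mathbb P(\|X\|>W^{2/3})\le Ce^{-cW^{4/3}}$. By Cauchy–Schwarz, $\mathbb E[e^{\|X\|}\mathbf 1_{\mathcal B}(X)]$ is negligible too.

Define $\psi\in\mathcal V_S$ to be zero on $\mathcal B$. Off $\mathcal B$, let $\psi(x)$ be the Taylor polynomial of $\mathcal L$ centred at $c_S(x)$, evaluated at $\Pi_Sx$. Lemma 5 gives
$$|\mathcal L(\Pi_Sx)-\psi(x)|\le\epsilon_We^{W^{2/3}+r}+e^{\|x\|}\mathbf 1_{\mathcal B}(x).$$
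The rule has nonnegative weights, and it integrates both $\psi$ and the right-hand side exactly. Its error is thus at most twice the expectation of the right-hand side, which is negligible. ∎

*Proof of (a).* Run Algorithm 1 with a single parameter value and $\Xi=0$. Let $x_j$ be the value of $\Pi_{S_j}X$ at the sample point $(v_j,B_j)$. There are at most $n_W2^{o(W)}\le2^{(1+o(1))W}$ nodes. By Theorem 1 and Lemma 9, the error is at most $2^{-(1-o(1))W}$. Given $n$, take $W=\lfloor(1-\varepsilon/2)\log_2n\rfloor$ and pad the rule with zero weights. Bounded values of $n$ are absorbed into $C$.

*Proof of (b).* We use two standard consequences of A3.

1. The map $\theta\mapsto X^\theta\in\mathcal X$ has a smooth version, and $\sup_\theta\mathbb E\|\partial_\theta^\alpha X^\theta\|^q<\infty$ for all $\alpha,q$. This is differentiability in $L^q$ (Krylov, 1980, Section 2.8) combined with Sobolev embedding.

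2. If $B^{(l)}$ is the polygonal interpolant of $B$ with step $2^{-l}$, then almost surely $\phi^\theta(v,B^{(l)})\to X^\theta$ in $C^1(\Theta;\mathcal X)$. This is the Wong–Zakai theorem for flows (Friz and Victoir, 2010, Chapters 11 and 17). One adjoins $(\theta,t)$ to the state and cuts off the vector fields outside a large ball.

Fix $\eta\in(0,1/8]$, and put $q=\lceil3/\eta\rceil+1$ and $q'=q+d_\theta$. Define the integrable random variable
$$\Xi=\int_\Theta e^{\|X^\theta\|}\Big(1+\sum_{1\le|\alpha|\le q'}\|\partial_\theta^\alpha X^\theta\|\Big)^{q'}d\theta.$$
The chain rule and the Sobolev embedding $W^{q',1}(\Theta)\subset C^q(\Theta)$ give
$$\|\theta\mapsto\mathcal L(\Pi X^\theta)\|_{C^q(\Theta)}\le C\,\Xi \tag{15}$$
for every linear contraction $\Pi$ of $\mathcal X$. This includes each $\Pi_S$ and the identity.

Let $\Theta_0$ be a uniform lattice in $\Theta$ with spacing $\delta\asymp2^{-\eta W}$. Run Algorithm 1 with $\Theta_0$ and $\Xi$, choosing all points in the event on which facts 1 and 2 hold. It returns at most $C2^{(1+(d_\theta+1)\eta)W}$ points. Put
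$$g(\theta)=\mathbb E\mathcal L(X^\theta)-\sum_j\lambda_j\mathcal L\big(\Pi_{S_j}X^\theta(v_j,B_j)\big).$$

Theorem 1 and Lemma 9 give $|g|\le C2^{-(1-\eta)W}$ on $\Theta_0$. Each of the $n_W$ convex combinations reproduces $\mathbb E\,\Xi$, so (15) gives $\|g\|_{C^q}\le Cn_W$.

On blocks of $q^{d_\theta}$ adjacent lattice points, tensor-product Lagrange interpolation reproduces Taylor polynomials of degree less than $q$. Therefore
$$\|g\|_{C^1(\Theta)}\le C\Big(\delta^{-1}\max_{\Theta_0}|g|+\delta^{q-1}\|g\|_{C^q}\Big)\le C2^{-(1-2\eta)W}.$$

Finally, replace each $X^\theta(v_j,B_j)$ by $\phi^\theta(v_j,\omega_j)$, where $\omega_j=B_j^{(l)}$. There are finitely many nodes. By fact 2 and (3), one value of $l$ makes the resulting change in $C^1(\Theta)$ at most $C2^{-W}$ for all $\mathcal L$. Choose $\eta$ small in terms of $\varepsilon$ and $d_\theta$, and choose $W$ as in (a). This gives (7). ∎

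### 6.4 Corollary 3

For a continuous path $y$ in $\mathbb R^{d_b}$, let $\Psi(y)$ solve
$$x_t=x_0+\int_0^t\mu(u,x_u)\,du+M^{-1}\Sigma y_t.$$
Then $X=\Psi(MB)$ and $\|\Psi(y)\|\le2M+\|y\|$.

By Picard iteration and Gronwall's inequality, $\Psi$ extends holomorphically to a complex ball of radius $c(M)$ around each real $y$. On this ball it differs from $\Psi(y)$ by at most $1/(2M)$. Cauchy's estimate and polarization give $\|D^l\Psi(y)\|\le C^ll!$ for $l\ge1$.

Faà di Bruno's formula now gives, for $k\ge1$,
$$\frac{\|D^k(\mathcal L\circ\Psi)(y)\|}{k!}\le e^{\|\Psi(y)\|}C^k\sum_{j=1}^k\binom{k-1}{j-1}A^j(j!)^{s-1}\le e^{2M+\|y\|}\big(C(1+A)\big)^k(k!)^{s-1}.$$
Thus $e^{-2M}\mathcal L\circ\Psi\in\mathcal G(s,C(1+A))$. Apply Theorem 2(a) to the process $MB$, and divide its nodes by $M$ to obtain the $\omega_j$. ∎

### 6.5 Theorem 4

Let $x_1,\dots,x_n$ be the paths that a method queries when every answer is zero. If $\mathcal L\in\mathcal G(s,A)$ vanishes on these paths, the method cannot distinguish $\mathcal L$ from $-\mathcal L$. Its worst-case error is then at least $|\mathbb E\mathcal L(X)|$. We construct two such losses. Both depend only on the first coordinate $x^1\in L^2[0,1]$.

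On a real Hilbert space, consider the smooth Gaussian feature map
$$\varphi(y)=e^{-|y|^2/2}\bigoplus_{k\ge0}\frac{y^{\otimes k}}{\sqrt{k!}},\qquad \langle\varphi(y),\varphi(y')\rangle=e^{-|y-y'|^2/2}.$$
Differentiating the kernel gives
$$|D^k\varphi(y)[u,\dots,u]|^2=(2k-1)!!\,|u|^{2k}\le2^kk!\,|u|^{2k}.$$
Let $P$ be an orthogonal projection in the feature space. By Leibniz's rule and polarization, which costs at most $e^k$, each of the functions
$$f(y)=|(\mathrm{Id}-P)\varphi(Ry)|^2,\qquad f(y)=1-\langle\varphi(Ry),\varphi(0)\rangle$$
satisfies $\|D^kf\|\le(8R)^k\sqrt{k!}$.

Use $k!\ge u^ke^{-u}$ with $u=(8R/A)^{2/(2s-1)}$. It follows that $b_Rf$, composed with any linear contraction from $\mathcal X$, lies in $\mathcal G(s,A)$, where
$$b_R=\exp\big(-(s-\tfrac12)(8R/A)^{2/(2s-1)}\big). \tag{16}$$

#### Part 1: The bound $c/n$

Divide $[0,1]$ into $2n$ equal intervals. Let $\psi_j$ be the $L^2$-normalized Haar function on the $j$-th interval. The map $Zx=(\int x^1\psi_j\,dt)_{j\le2n}$ is a contraction from $\mathcal X$ to $\mathbb R^{2n}$.

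Integration by parts gives $(ZX)_j=-\int\Psi_j\,dX^1$, where $\Psi_j(t)=\int_0^t\psi_j$. The tents $\Psi_j$ have disjoint supports, with $\int\Psi_j^2=1/(48n^2)$ and $\int|\Psi_j|\le n^{-3/2}$. By A2, the martingale part of $ZX$ has diagonal covariance at least $(48Mn^2)^{-1}\mathrm{Id}$. The drift part has squared norm $O(n^{-2})$. By BDG, $\mathbb E|ZX|^4\le Cn^{-2}$.

Let $Q$ project onto the orthogonal complement of $Zx_1,\dots,Zx_n$. Its rank is at least $n$, so $\mathbb E|QZX|^2\ge c/n$ for large $n$. The loss
$$\mathcal L(x)=b_1\big(1-e^{-|QZx|^2/2}\big)$$
lies in $\mathcal G(s,A)$ and vanishes at the nodes. Since $1-e^{-u/2}\ge u/2-u^2/8$, its mean is at least $c/n$ for large $n$. Monotonicity of $e_n$ covers the remaining $n$.

#### Part 2: The bound above the threshold

Let $\tilde X$ be an independent copy of $X$, and put $V=X^1-\tilde X^1$. We first show that, for large $R$,
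$$\mathbb E\exp\Big(-R^2\int_0^1V_t^2\,dt\Big)\le3e^{-cR}. \tag{17}$$
The process $V$ has drift bounded by $2M$. Its quadratic variation has a density $\vartheta_t\in[2/M,2M^2]$.

Let $g(y)=1+(4M^2)^{-1}\cos y$. For every $y$ and every $\vartheta\in[2/M,2M^2]$,
$$\tfrac\vartheta2g''(y)-y^2g(y)\le-\frac1{8M^3}.$$
For $|y|\le1$ this follows from the first term. For $|y|>1$ the left side is at most $\frac14-\frac34$.

Now apply Itô's formula to
$$g(\sqrt R\,V_t)\exp\Big(cRt-R^2\int_0^tV_u^2\,du\Big).$$
Its drift, divided by the exponential factor, is at most $-R/(8M^3)+2cR+2M\sqrt R$. This is negative for small $c$ and large $R$. The process is then a supermartingale, which proves (17).

Let $P$ project onto the span of $\varphi(Rx_1^1),\dots,\varphi(Rx_n^1)$, and define
$$\mathcal L(x)=b_R\,|(\mathrm{Id}-P)\varphi(Rx^1)|^2.$$
This is a multiple of the squared power function of Gaussian kernel interpolation. It lies in $\mathcal G(s,A)$ and vanishes at the nodes.

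The operator $\Gamma=\mathbb E[\varphi(RX^1)\otimes\varphi(RX^1)]$ has trace one. Its squared Hilbert–Schmidt norm is the left side of (17). Therefore
$$\mathbb E\mathcal L(X)=b_R\big(1-\operatorname{tr}(P\Gamma)\big)\ge b_R\Big(1-\sqrt{3ne^{-cR}}\Big).$$
For $R=C\log n$ with $C=C(M)$ large, this is at least $b_R/2$. Substituting (16) gives the second bound in (8). ∎

## References

M. Bachmayr, A. Cohen, R. DeVore and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM: M2AN*, 51, 2017.

F. Bartel and D. Dũng. Sampling recovery in Bochner spaces and applications to parametric PDEs. arXiv:2409.05050, 2024.

C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 134, 2006.

S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.

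K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 125, 1994.

P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.

M. Griebel and M. Holtz. Dimension-wise integration of high-dimensional functions with applications to finance. *J. Complexity*, 26, 2010.

M. Griebel, M. Schneider and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.

P. Kidger, J. Foster, X. Li and T. Lyons. Neural SDEs as infinite-dimensional GANs. *ICML*, 2021.

P. Koepernik, T. Coxon and J. Foster. ARCANE: Scalable high-degree cubature formulae for simulating SDEs without Monte Carlo error. arXiv:2602.17151, 2026.

N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.

X. Li, T.-K. L. Wong, R. T. Q. Chen and D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.

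C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22, 2012.

T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 460, 2004.

T. Müller-Gronbach and L. Yaroslavtseva. Deterministic quadrature formulas for SDEs based on simplified weak Itô–Taylor steps. *Found. Comput. Math.*, 16, 2016.

D. Ouyang, J. Dick and Z. Ye. Randomly shifted lattice rules for SDEs with constant diffusion: error bounds uniform in time discretization and dimension. arXiv:2611.07424, 2026.

L. Snow and V. Krishnamurthy. Efficient neural SDE training using Wiener-space cubature. arXiv:2502.12395, 2025.

G. W. Wasilkowski and H. Woźniakowski. On tractability of path integration. *J. Math. Phys.*, 37, 1996.

J. Zech and C. Schwab. Convergence rates of high dimensional Smolyak quadrature. *ESAIM: M2AN*, 54, 2020.
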